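\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{A short proof of finite termination of the discount method for stabilizable stochastic linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The discount method of Zhang and Jia computes a stabilizing feedback gain for a stochastic linear system by alternating policy iteration (PI) with an explicit decrease of a discount factor. Their main theorem bounds the number of decreases. It assumes a mean-square stabilizable system, positive definite cost weights and initial second moment, and an initial discount factor above an explicit threshold, and its proof takes each PI to be run to its limit. In this paper, we give a short self-contained proof of that theorem, with the same constant. We compare the output of PI directly with an arbitrary stabilizer of the undiscounted system, so that It\^o's formula and one completion of squares suffice. The comparison also covers PI stopped at a positive tolerance $\epsilon$. A stabilizer is still returned, the guaranteed decrease is divided by an explicit factor $1+\kappa\epsilon^2$, and the original bound holds when $\epsilon$ is small in terms of the data. Finally, a scalar example shows that this smallness condition cannot be dropped.
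\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Policy iteration (PI) is a standard way to solve linear quadratic control problems. Kleinman \cite{kleinman} proved its convergence for deterministic systems; Wonham \cite{wonham} and Damm and Hinrichsen \cite{damm} treated the Riccati equations of stochastic control; Li et al.\ \cite{li} and Zhang \cite{hzhang} gave trajectory-based versions for stochastic linear quadratic (SLQ) problems. In each case the iteration starts from a stabilizing gain, which has to be found first.

The discount method finds one by damping the system until the zero gain is stabilizing and then removing the damping in steps. For deterministic systems, Lamperski \cite{lamperski} and Chen et al.\ \cite{chen} combined this idea with PI, while Perdomo et al.\ \cite{perdomo}, Ozaslan et al.\ \cite{ozaslan} and Zhao et al.\ \cite{zhao} combined it with policy gradient. Zhang and Jia \cite{zj} developed it for It\^o systems with state- and control-dependent noise, and bounded the number of steps in their Theorem 3.1. Two later works use related schemes for such systems. Handwerker et al.\ \cite{handwerker} initialize stochastic differential games by a homotopy that also runs PI to convergence at each level. Cao et al.\ \cite{cao} make one PI step per level, and bound the number of levels under the assumption that the value matrices stay bounded.

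The proof in \cite{zj} goes through the optimal solution of every discounted problem. It quotes from \cite{li} that PI converges to the solution of a Riccati equation, whose optimality rests in turn on Ait Rami and Zhou \cite{rami}. It also quotes the Lyapunov theory of \cite{rami}. Four further lemmas show that the sets of stabilizers are nested, that the optimal values are monotone, that the initial gain is admissible, and that the decrement is admissible.

In this paper, we prove the same theorem without solving any optimal control problem. Two observations shorten the argument. First, the matrix returned by PI at any discount factor satisfies the \emph{undiscounted} inequality \eqref{key} for every gain. Its cost is therefore at most that of any stabilizer of the original system, which is all that the count requires. Second, we keep the decay rate in the Lyapunov argument, so that one estimate certifies the initial gain, every policy improvement, every decrement and the final output. The whole proof consists of Lemma \ref{lyap}, identity \eqref{square}, Proposition \ref{pi} and the short induction that proves Theorem \ref{main}. It quotes no result from control theory.

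The tools are classical. Monotonicity of PI is the argument of \cite{kleinman,wonham}. The order property in Lemma \ref{lyap}(b) and the completion of squares are standard; see \cite{damm,rami,cao}. Bounding costs from below by a matrix inequality goes back to Willems \cite{willems}. Reading a step size off a Lyapunov inequality is common to \cite{chen,zhao,zj,handwerker,cao}, and the algorithm and the count by a uniform decrement are those of \cite{zj}.

One point about the statement needs care. The pseudocode in \cite{zj} stops PI at an unspecified tolerance $\epsilon$, whereas the proof there uses the limit of PI. Theorem \ref{main} is the theorem in the sense of that proof. Theorem \ref{tol} treats every $\epsilon>0$ and recovers the same bound for small $\epsilon$. For unrestricted $\epsilon$ that bound is false.

Section \ref{sec2} fixes the setting and proves the Lyapunov lemma. Section \ref{sec3} proves the main theorem and then turns to positive tolerances and to the model-free algorithm. Section \ref{sec4} gives the example showing that the tolerance must be restricted.

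\textbf{Notation} The symbol $\mathbb{S}^n$ stands for the real symmetric $n\times n$ matrices, with the semidefinite order $\preceq$ and its strict version $\prec$. The smallest and largest eigenvalues of $S\in\mathbb{S}^n$ are $\lambda_1(S)$ and $\lambda_n(S)$. We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|$ for the Euclidean, spectral and Frobenius norms, and $\mathbf{O}$ for the zero gain.

\section{Problem formulation and preliminaries}\label{sec2}

\noindent\textbf{A. Problem formulation}

Let $W$ be a scalar standard Brownian motion, $A,C\in\mathbb{R}^{n\times n}$ and $B,D\in\mathbb{R}^{n\times m}$. The system $[A,C;B,D]$ is
\begin{equation}\label{sys}
dX(t)=[AX(t)+Bu(t)]\,dt+[CX(t)+Du(t)]\,dW(t),\qquad t\ge0.
\end{equation}
Initial states are always square integrable and independent of $W$.

\begin{defi}
For $\alpha\in\mathbb{R}$, let $\cK^{(\alpha)}$ be the set of gains $K\in\mathbb{R}^{m\times n}$ such that, under $u=KX$, one has $e^{-2\alpha t}\,\E|X(t)|^2\to0$ as $t\to\infty$ for every initial state. The elements of $\cK:=\cK^{(0)}$ are the (mean-square) stabilizers of $[A,C;B,D]$.
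\end{defi}

Put $A_\alpha:=A-\alpha I_n$. Since $e^{-\alpha t}X(t)$ is the closed-loop state of $[A_\alpha,C;B,D]$, the set $\cK^{(\alpha)}$ consists of the stabilizers of that system.

Fix weights $Q\in\mathbb{S}^n$, $R\in\mathbb{S}^m$ and an initial state $\xi_0$, and write $\Sigma_0:=\E\,\xi_0\xi_0^\top$ and $Q_K:=Q+K^\top RK$. With $u=KX$ and $X(0)=\xi_0$, the discounted cost and the undiscounted optimal value are
\[
J_\alpha(K):=\E\int_0^\infty e^{-2\alpha t}X(t)^\top Q_KX(t)\,dt,
\qquad
J^*:=\inf_{K\in\cK}J_0(K).
\]
The standing assumptions of \cite{zj} are in force throughout.

\begin{assum}\label{ass}
$Q\succ0$, $R\succ0$, $\Sigma_0\succ0$ and $\cK\neq\emptyset$.
\end{assum}

\noindent\textbf{B. Policy evaluation}

For $P\in\mathbb{S}^n$, define
\begin{align*}
\cL_{\alpha,K}(P)&:=(A_\alpha+BK)^\top P+P(A_\alpha+BK)+(C+DK)^\top P(C+DK),\\
F_\alpha(K,P)&:=\cL_{\alpha,K}(P)+Q_K.
\end{align*}

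\begin{lem}\label{lyap}
Let $\alpha\in\mathbb{R}$ and $K\in\mathbb{R}^{m\times n}$.
\begin{itemize}
\item[(a)] If $P\succeq0$ and $F_\alpha(K,P)\preceq0$, then $P\succ0$ and
\[
K\in\cK^{(\beta)}\quad\text{for every }\ \beta>\alpha-\frac{\lambda_1(Q)}{2\lambda_n(P)}.
\]
\item[(b)] If $K\in\cK^{(\alpha)}$, then $F_\alpha(K,P)=0$ has a unique solution $P_\alpha(K)\in\mathbb{S}^n$. It satisfies $P_\alpha(K)\succeq0$ and $J_\alpha(K)=\Tr(P_\alpha(K)\Sigma_0)$. Moreover, for $S\in\mathbb{S}^n$,
\[
F_\alpha(K,S)\preceq0\ \Rightarrow\ P_\alpha(K)\preceq S,
\qquad
F_\alpha(K,S)\succeq0\ \Rightarrow\ S\preceq P_\alpha(K).
\]
\end{itemize}
\end{lem}

\begin{proof}
Write $\cL=\cL_{\alpha,K}$, take $u=KX$, and put $v_S(t):=e^{-2\alpha t}\,\E[X(t)^\top SX(t)]$ for $S\in\mathbb{S}^n$. It\^o's formula gives
\begin{equation}\label{ito}
v_S'(t)=v_{\cL(S)}(t).
\end{equation}
Here the stochastic integral has mean zero because $\E\sup_{s\le t}|X(s)|^2<\infty$.

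(a) If $Px=0$, then $0\ge x^\top F_\alpha(K,P)x\ge x^\top Qx$, so $x=0$. Thus $P\succ0$. With $\gamma:=\lambda_1(Q)/\lambda_n(P)$ we have $\cL(P)\preceq-Q\preceq-\gamma P$, so $v_P'\le-\gamma v_P$. Hence $\E|X(t)|^2=O(e^{(2\alpha-\gamma)t})$, which proves (a).

(b) Now $v_S(t)\to0$ for every $S$. If $\cL(S)\preceq0$, then $v_S$ is nonincreasing, so $v_S(0)\ge0$. Taking deterministic initial states, we get
\begin{equation}\label{order}
\cL(S)\preceq0\ \Rightarrow\ S\succeq0.
\end{equation}
Applied to $\pm S$, this shows that the linear map $\cL:\mathbb{S}^n\to\mathbb{S}^n$ is injective, hence bijective. So $\cL(P)=-Q_K$ has a unique solution $P$, and $P\succeq0$. The two implications are \eqref{order} for $\pm(S-P)$, since $\cL(S-P)=F_\alpha(K,S)$. Integrating \eqref{ito} over $[0,\infty)$ with $S=P$ and $X(0)=\xi_0$ gives the formula for the cost.
\end{proof}

\noindent\textbf{C. Policy improvement}

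For $P\succeq0$, put
\[
R_P:=R+D^\top PD\succ0,\qquad G(P):=-R_P^{-1}(B^\top P+D^\top PC).
\]
The terms of $F_\alpha(K,P)$ that contain $K$ are $K^\top R_PK-K^\top R_PG(P)-G(P)^\top R_PK$. Completing the square, we obtain for every gain $K$
\begin{equation}\label{square}
F_\alpha(K,P)-F_\alpha(G(P),P)=(K-G(P))^\top R_P\,(K-G(P))\succeq0.
\end{equation}

\section{Finite termination of the discount method}\label{sec3}

\noindent\textbf{A. Known model}

Algorithm \ref{alg} restates Algorithm 1 of \cite{zj}. The case $\epsilon=0$, in which PI is run to its limit, is the one analyzed there. For $\epsilon>0$, the stopping test compares the two latest value matrices and the latest gain is kept. An \emph{iteration} is one pass through the while loop.

\medskip
\begin{algorithm}[H]
\caption{The discount method of Zhang and Jia}\label{alg}
\textbf{Input:} $\alpha_0\ge0$, $\zeta>1$, $\epsilon\ge0$\;
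Set $\alpha\leftarrow\alpha_0$ and $K\leftarrow\mathbf{O}$\;
\While{$\alpha>0$}{
Starting from $K^{(0)}=K$, generate
\begin{equation}\label{iter}
P^{(i)}=P_\alpha(K^{(i)}),\qquad K^{(i+1)}=G(P^{(i)}),\qquad i=0,1,\dots
\end{equation}

If $\epsilon=0$, set $K\leftarrow\lim_iK^{(i)}$\;
If $\epsilon>0$, set $K\leftarrow K^{(i+1)}$ for the first $i\ge1$ with $\|P^{(i)}-P^{(i-1)}\|<\epsilon$\;
Set $P\leftarrow P_\alpha(K)$ and then $\alpha\leftarrow\alpha-\Delta\alpha$, where
\[
\Delta\alpha=\frac{\lambda_1(\Sigma_0)\lambda_1(Q)}{2\Tr(P\Sigma_0)}\,\frac{\zeta-1}{\zeta}.
\]
}
\Return{$K$}
\end{algorithm}
\medskip

We first bound the output of the inner loop.

\begin{pro}\label{pi}
Let $\alpha\ge0$ and $K^{(0)}\in\cK^{(\alpha)}$. Then all gains in \eqref{iter} lie in $\cK^{(\alpha)}$, and $P^{(0)}\succeq P^{(1)}\succeq\dots\succeq0$. The pairs $(K^{(i)},P^{(i)})$ converge to a pair $(K,P)$ with
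\[
K\in\cK^{(\alpha)},\qquad P=P_\alpha(K),\qquad 0<\Tr(P\Sigma_0)\le J^*.
\]
\end{pro}

\begin{proof}
If $K^{(i)}\in\cK^{(\alpha)}$, then $P^{(i)}\succeq0$ exists, and \eqref{square} gives
\[
F_\alpha(K^{(i+1)},P^{(i)})\preceq F_\alpha(K^{(i)},P^{(i)})=0.
\]
By Lemma \ref{lyap}, $K^{(i+1)}\in\cK^{(\alpha)}$ and $P^{(i+1)}\preceq P^{(i)}$. So $P^{(i)}$ decreases to some $P\succeq0$. By continuity, $K^{(i)}\to K:=G(P)$ and $F_\alpha(K,P)=0$. Lemma \ref{lyap} then gives $P\succ0$, $K\in\cK^{(\alpha)}$ and $P=P_\alpha(K)$.

For every gain $\widehat K$, \eqref{square} and $\alpha\ge0$ yield
\begin{equation}\label{key}
F_0(\widehat K,P)=F_\alpha(\widehat K,P)+2\alpha P\succeq F_\alpha(K,P)=0.
\end{equation}
If $\widehat K\in\cK$, Lemma \ref{lyap}(b) at discount factor $0$ turns this into $P\preceq P_0(\widehat K)$. Hence $\Tr(P\Sigma_0)\le J_0(\widehat K)$, and we take the infimum over $\widehat K\in\cK$.
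\end{proof}

Since $\cK\neq\emptyset$, the case $\alpha=0$ shows that $0<J^*<\infty$. We can now prove the main theorem.

\begin{thm}[{\cite[Theorem 3.1]{zj}}]\label{main}
Let Assumption \ref{ass} hold, let $\zeta>1$, and let $\alpha_0\ge0$ satisfy
\begin{equation}\label{init}
\alpha_0>\tfrac12\left(\lambda_n(A+A^\top)+\|C\|_2^2\right).
\end{equation}
Then Algorithm \ref{alg} with $\epsilon=0$ is well defined and returns a stabilizer of $[A,C;B,D]$ within $\lceil\alpha_0/\tilde\alpha\rceil$ iterations, where
\[
\tilde\alpha:=\frac{\lambda_1(\Sigma_0)\lambda_1(Q)}{2J^*}\,\frac{\zeta-1}{\zeta}.
\]
\end{thm}

\begin{proof}
We claim that, each time the condition $\alpha>0$ is tested,
\begin{equation}\label{inv}
K\in\cK^{(\beta)}\quad\text{for all }\beta\ge\alpha.
\end{equation}
By \eqref{init}, $F_{\alpha_0}(\mathbf{O},cI_n)=c\,(A+A^\top+C^\top C-2\alpha_0I_n)+Q\preceq0$ for large $c>0$. So Lemma \ref{lyap}(a) gives \eqref{inv} at the start.

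Suppose that \eqref{inv} holds when an iteration begins. By Proposition \ref{pi}, the iteration produces $K$ and $P\succ0$ with $F_\alpha(K,P)=0$ and
\[
\lambda_1(\Sigma_0)\lambda_n(P)\le\lambda_1(\Sigma_0)\Tr(P)\le\Tr(P\Sigma_0)\le J^*.
\]
Therefore
\begin{equation}\label{two}
\tilde\alpha\ \le\ \Delta\alpha\ <\ \frac{\lambda_1(Q)}{2\lambda_n(P)}.
\end{equation}
The right inequality and Lemma \ref{lyap}(a) give \eqref{inv} at $\alpha-\Delta\alpha$. The left inequality shows that $\alpha\le0$ after at most $\lceil\alpha_0/\tilde\alpha\rceil$ iterations. At that point \eqref{inv} with $\beta=0$ says that $K\in\cK$.
\end{proof}

The proof of the main theorem is complete. The rest of the paper contains complements.

\begin{remark}
The theorem also holds if $J^*$ is read as the infimum over all progressively measurable controls. For $x\ne0$, every $u$ has the form $\widehat Kx$, so \eqref{key} gives
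\[
2x^\top P(Ax+Bu)+(Cx+Du)^\top P(Cx+Du)+x^\top Qx+u^\top Ru\ge0,
\]
and this is clear for $x=0$. For a control of finite undiscounted cost $J$, It\^o's formula yields $\Tr(P\Sigma_0)\le J+\E[X(T)^\top PX(T)]$. Since $Q\succ0$, we have $\liminf_{T\to\infty}\E|X(T)|^2=0$, and so $\Tr(P\Sigma_0)\le J$.
\end{remark}

\begin{remark}
Lemma 3.2 of \cite{zj} also shows, through a dual Lyapunov equation, that $J_{\alpha-\Delta\alpha}(K)\le\zeta J_\alpha(K)$. The theorem does not need this estimate, but Lemma \ref{lyap} gives it in matrix form. With $P=P_\alpha(K)$,
\[
F_{\alpha-\Delta\alpha}(K,\zeta P)=2\zeta\,\Delta\alpha\,P-(\zeta-1)Q_K\preceq0,
\]
so $P_{\alpha-\Delta\alpha}(K)\preceq\zeta P_\alpha(K)$.
\end{remark}

\noindent\textbf{B. Known model with a positive tolerance}

When PI is stopped early, the comparison with $\widehat K$ acquires an error that is quadratic in the last step. Its size is governed by
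\[
\kappa:=\frac{(\|B\|_2+\|C\|_2\|D\|_2)^2}{\lambda_1(Q)\lambda_1(R)}+\frac{\|D\|_2^4}{\lambda_1(R)^2},
\]
which does not depend on $A$, on $\alpha$ or on the iterates. For deterministic systems, the quadratic form of the residual after a Newton step is well known; see \cite{benner}.

\begin{lem}\label{stop}
In the setting of Proposition \ref{pi}, for all $i\ge1$ and $\widehat K\in\cK^{(\alpha)}$,
\[
P^{(i)}\preceq\left(1+\kappa\|P^{(i-1)}-P^{(i)}\|^2\right)P_\alpha(\widehat K).
\]
\end{lem}

\begin{proof}
Put $S:=P^{(i-1)}-P^{(i)}\succeq0$, $\theta:=\kappa\|S\|^2$, $V:=\widehat K-K^{(i)}$ and $Z:=B^\top S+D^\top S(C+D\widehat K)$. Then
\begin{align*}
F_\alpha(\widehat K,P^{(i-1)})-F_\alpha(K^{(i)},P^{(i-1)})&\succeq V^\top RV,\\
\cL_{\alpha,K^{(i)}}(S)-\cL_{\alpha,\widehat K}(S)&=V^\top D^\top SDV-V^\top Z-Z^\top V.
\end{align*}
Here the first line follows from \eqref{square}, and the second from substituting $K^{(i)}=\widehat K-V$. Since $F_\alpha(K^{(i)},P^{(i)})=0$, the left-hand sides add up to $F_\alpha(\widehat K,P^{(i)})$. Thus
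\[
F_\alpha(\widehat K,P^{(i)})\succeq V^\top RV-V^\top Z-Z^\top V\succeq-Z^\top R^{-1}Z.
\]
By the Cauchy--Schwarz inequality, for every $x\in\mathbb{R}^n$,
\[
|Zx|^2\le\|S\|^2\left[(\|B\|_2+\|C\|_2\|D\|_2)|x|+\|D\|_2^2\,|\widehat Kx|\right]^2
\le\lambda_1(R)\,\theta\,x^\top Q_{\widehat K}x.
\]
Hence $F_\alpha(\widehat K,P^{(i)})\succeq-\theta Q_{\widehat K}$, that is, $F_\alpha(\widehat K,P^{(i)}/(1+\theta))\succeq0$. Lemma \ref{lyap}(b) finishes the proof.
\end{proof}

\begin{thm}\label{tol}
Let Assumption \ref{ass} hold, let $\zeta$ and $\alpha_0$ be as in Theorem \ref{main}, and let $\epsilon>0$. Then every inner loop of Algorithm \ref{alg} is finite, and a stabilizer of $[A,C;B,D]$ is returned within $\lceil(1+\kappa\epsilon^2)\alpha_0/\tilde\alpha\rceil$ iterations. Moreover, there is $\epsilon_0>0$, depending on $A,B,C,D,Q,R,\Sigma_0,\alpha_0,\zeta$, such that $\lceil\alpha_0/\tilde\alpha\rceil$ iterations suffice whenever $\epsilon\le\epsilon_0$.
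\end{thm}

\begin{proof}
An inner loop started in $\cK^{(\alpha)}$ stops because $P^{(i)}$ converges, and it returns a gain $K\in\cK^{(\alpha)}$. The right inequality in \eqref{two} does not use the bound by $J^*$. So \eqref{inv} holds as before, and it remains to count the iterations. We may assume $\alpha_0>0$.

Proposition \ref{pi} with $\alpha=0$ provides $K^*\in\cK$ with $J_0(K^*)=J^*$. For $\alpha>0$, the definitions give $K^*\in\cK^{(\alpha)}$ and $0<J_\alpha(K^*)<J^*$. If an inner loop stops at index $i$, then Lemma \ref{stop} gives $P=P^{(i+1)}\preceq P^{(i)}\preceq(1+\kappa\epsilon^2)P_\alpha(K^*)$. Hence
\[
\Delta\alpha\ \ge\ \frac{\tilde\alpha}{1+\kappa\epsilon^2}\,\frac{J^*}{J_\alpha(K^*)}\ \ge\ \frac{\tilde\alpha}{1+\kappa\epsilon^2},
\]
which proves the first bound.

Let $N:=\lceil\alpha_0/\tilde\alpha\rceil$ and $\rho:=J^*/J_{\alpha_0}(K^*)>1$. If $N$ iterations are performed, their decrements add up to at least $(\rho+N-1)\tilde\alpha/(1+\kappa\epsilon^2)$. This is at least $N\tilde\alpha\ge\alpha_0$ as soon as $\kappa\epsilon^2\le(\rho-1)/N$.
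\end{proof}

\noindent\textbf{C. Unknown model}

The model-free method \cite[Algorithm 2]{zj} follows \cite{jiang,hzhang}. At each discount factor it collects finitely many state and control processes $(X,u)$ of $[A_\alpha,C;B,D]$ on an interval $[0,t_0]$, with square-integrable controls. Given a gain $K$, each of them supplies the linear equation
\begin{equation}\label{data}
\begin{aligned}
&\E\big[X(t_0)^\top PX(t_0)-X(0)^\top PX(0)\big]\\
&\quad+\E\int_0^{t_0}(u-KX)^\top\big[2MX-H(u+KX)\big]\,dt=-\E\int_0^{t_0}X^\top Q_KX\,dt
\end{aligned}
\end{equation}
in the unknown $(P,M,H)\in\mathbb{S}^n\times\mathbb{R}^{m\times n}\times\mathbb{S}^m$. The method solves these equations by least squares. It then runs Algorithm \ref{alg} with $P$ in place of $P_\alpha(K)$ and $(R+H)^{-1}M$ in place of $G(P)$.

\begin{thm}[{\cite[Theorem 3.2]{zj}}]
Let Assumption \ref{ass} hold, and let $\zeta$ and $\alpha_0$ be as in Theorem \ref{main}. Suppose, as in \cite{zj}, that the expectations in \eqref{data} are exact and that every linear system solved has full column rank. Then the model-free method produces the same iterates as Algorithm \ref{alg}. In particular, Theorem \ref{main} applies to it when $\epsilon=0$, and Theorem \ref{tol} when $\epsilon>0$.
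\end{thm}

\begin{proof}
For $K\in\cK^{(\alpha)}$, take $P=P_\alpha(K)$, $M=-(B^\top P+D^\top PC)$ and $H=D^\top PD$. By It\^o's formula, the drift of $X^\top PX$ is
\[
-X^\top Q_KX-(u-KX)^\top\big[2MX-H(u+KX)\big].
\]
So this triple solves \eqref{data}, and by the rank condition it is the only least squares solution. Since $(R+H)^{-1}M=G(P)$, the iterates agree by induction.
\end{proof}

\section{Numerical example}\label{sec4}

We show that no fixed $\epsilon>0$ gives the bound $\lceil\alpha_0/\tilde\alpha\rceil$ for all admissible data. Take $n=m=1$ and
\[
A=C=D=0,\qquad B=Q=R=\Sigma_0=1,\qquad 0<\alpha_0<\tfrac12,\qquad\zeta=\frac1{1-2\alpha_0}.
\]
Then Assumption \ref{ass} and \eqref{init} hold, $G(P)=-P$, and $P_\alpha(K)=(1+K^2)/(2(\alpha-K))$ for $K<\alpha$. Hence $J^*=1$, $\tilde\alpha=\alpha_0$ and $\lceil\alpha_0/\tilde\alpha\rceil=1$. Since $\Delta\alpha=\alpha_0/P$, one iteration suffices exactly when the first inner loop leads to $P\le1$. That loop is
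\[
P^{(0)}=\frac1{2\alpha_0},\qquad P^{(i+1)}=\frac{1+(P^{(i)})^2}{2(P^{(i)}+\alpha_0)}.
\]

For $\alpha_0=0.01$, its values to three decimals are
\[
\begin{array}{c|cccccccc}
i&0&1&2&3&4&5&6&7\\\hline
P^{(i)}&50&25.005&12.517&6.294&3.221&1.760&1.158&1.002
\end{array}
\]
With $\epsilon=0$, the limit is $\sqrt{1.0001}-0.01<1$, so there is one iteration, as Theorem \ref{main} asserts. With $\epsilon=1$, the loop stops at $i=6$ and $P=P^{(7)}>1$, so a second iteration is needed. Here $\kappa=1$, and the first bound of Theorem \ref{tol} equals $2$ and is attained.

Now fix any $\epsilon>0$. Put $s:=\sqrt{1+\alpha_0^2}\in(1,2)$ and $e_i:=P^{(i)}+\alpha_0-s$. The function $\varphi(r):=r^2/(2r+4)$ is increasing on $(0,\infty)$, with $0<\varphi(r)<r$. Choose $\alpha_0$ so small that $e_0\ge\epsilon$ and $\alpha_0\le\varphi(\varphi(\varphi(\epsilon)))$. The recursion becomes
\[
e_{i+1}=\frac{e_i^2}{2(e_i+s)}\ge\varphi(e_i)>0.
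\]
Let the loop stop at index $i$. If $i\ge2$, the preceding test failed, so $e_{i-2}\ge e_{i-2}-e_{i-1}\ge\epsilon$. If $i=1$, we have $e_0\ge\epsilon$. In both cases $e_{i+1}\ge\varphi(\varphi(\varphi(\epsilon)))\ge\alpha_0$. Thus $P=P^{(i+1)}\ge s>1$, and one iteration is not enough.

\section{Conclusion}

We have derived the iteration bound of Zhang and Jia, under their assumptions and with PI run to its limit, from one Lyapunov lemma and one completion of squares. Comparing directly with a stabilizer of the original system removes the need for Riccati theory and for the discounted optimal values. The same comparison handles a positive tolerance, where the original bound holds for small $\epsilon$ and can fail otherwise. The model-free statement assumes exact expectations and a rank condition, and sampling errors are not treated here.

\end{document}
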